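# The subsonic limit of the periodic Zakharov system in Gibbs equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract** The Zakharov system on the circle, with ion sound speed $c$, has a Gibbs measure $\nu$ with mass cutoff which does not depend on $c$. Under $\nu$, the ion density is as rough as white noise. This paper concerns solutions that have law $\nu$ at every time, on bounded time intervals. As $c\to\infty$, with no non-resonance condition, the envelope $u$ converges in probability to the solution $U$ of the focussing cubic NLS with the same initial value. The error in $L^2$ is $O(c^{-1/2})$ in probability, and this exponent is optimal along the integers. In $H^{-s}$ with $s>1/2$, the error is of order $1/c$. When $c$ converges modulo one, the rescaled error, less an explicit oscillating term, converges in law. The limit solves the linearized NLS, driven by a random Hamiltonian $\sum(I_\alpha-1)\lambda_\alpha(U)$. Here the $\lambda_\alpha$ are the eigenvalues of two operators of Zakharov–Shabat type, and the $I_\alpha$ are independent exponential variables which are constant in time.

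**Classification:** 35Q55; 37L55; 70K65

## 1. Introduction

The Zakharov system with sound speed $c\ge1$ couples a complex envelope $u$ on $\mathbf T$ to a real density $n$ and velocity $v$ by
$$iu_t=-u_{\theta\theta}+nu,\qquad n_t=-cv_\theta,\qquad v_t=-c(n+|u|^2)_\theta. \tag{1.1}$$
We take $n$ and $v$ to have mean zero, and integrate with respect to $d\theta/2\pi$. The flow formally conserves the mass $M=\int|u|^2$ and the Hamiltonian
$$H=\frac12\int\big(|u_\theta|^2+n|u|^2\big)+\frac14\int(n^2+v^2)=H_0(u)+\frac14\int\big((n+|u|^2-M)^2+v^2\big), \tag{1.2}$$
where $H_0=\frac12\int|u_\theta|^2-\frac14\int(|u|^2-M)^2$. The canonical equation for $H_0$ is
$$iU_t=-U_{\theta\theta}-(|U|^2-M)U, \tag{1.3}$$
which is the focussing cubic NLS up to a phase factor. Letting $c\to\infty$ in (1.1) is the classical derivation of (1.3) for Langmuir waves.

Lebowitz, Rose and Speer [15] introduced Gibbs measures with a mass cutoff to describe typical solutions of NLS. Bourgain proved their invariance for NLS [7], and for (1.1) with $c=1$ [8]. For any fixed $B>0$, the measure for (1.1) is
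$$\nu=Z^{-1}\mathbf I_{\{M\le B\}}\,e^{-H}\prod_{\theta}du(\theta)\,dn(\theta)\,dv(\theta). \tag{1.4}$$
By (1.2), $\nu$ is the product of a Gibbs measure for NLS and two white noises. Blower [5, section 4] used this factorization to carry a logarithmic Sobolev inequality from NLS to the Zakharov system when $B$ is small. The factorization does not involve $c$, so the two equations give $u$ the same statistics at a fixed time. We ask how closely their dynamics agree.

**Definition** (Equilibrium solution) An *equilibrium solution* of (1.1) is a process $(u,n,v)(t)$, $t\ge0$, that has law $\nu$ at each time, and whose Fourier coefficients are almost surely absolutely continuous and satisfy (1.1).

Such solutions exist for every $c$ by Lemma 2.2, and we do not need their uniqueness. Throughout, $U$ is the global $L^2$ solution [6] of (1.3) with $U(0)=u(0)=u_0$. By [7], $U(t)$ has the same law as $u_0$.

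On Euclidean space, the subsonic limit was justified for regular solutions in [1, 14, 17, 19], and in the energy space by Masmoudi and Nakanishi [16]. See [11] for recent work, and [4] for a system driven by spatially regular noise. We know of no earlier result for Gibbs data. For these data the energy is infinite and $n\notin H^{-1/2}$. The defect $n+|u|^2-M$, which the formal argument discards, remains a white noise of fixed strength. Moreover, sound waves on $\mathbf T$ do not disperse, and there are infinitely many exact resonances when $c$ is an integer.

In section 3 we prove that equilibrium solutions nevertheless satisfy $\|u-U\|_{L^2}=O(c^{-1/2})$ in probability, uniformly on bounded time intervals. The resonances prevent any better rate along the integers.

The rest of the paper identifies the error in $H^{-s}$, $s>1/2$, when $c$ tends to some $\beta$ modulo one. The envelope and sound modes with wave numbers near $c$ form a *sideband*, which thermal equilibrium keeps excited however large $c$ is. On the time scale $1/c$, the sideband evolves under the operator
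$$D(u)=\begin{pmatrix}-2i\partial_\theta&u/\sqrt2\\ \bar u/\sqrt2&-i\partial_\theta+\beta\end{pmatrix}. \tag{1.5}$$
There is a mirror sideband near $-c$. In section 4 we study the eigenvalues $\lambda_\alpha^\pm(u)$ for the two sidebands, and in section 5 we show that the energies $I_\alpha^\pm$ of their eigenmodes are adiabatic invariants. The main result is Theorem 6.2. It shows that, to first order in $1/c$ and apart from an explicit oscillating phase, $u$ follows the random Hamiltonian
$$H_0(u)+\frac1c\sum_\pm\sum_{\alpha\in\mathbf Z}(I_\alpha^\pm-1)\lambda_\alpha^\pm(u). \tag{1.6}$$

Several ingredients are borrowed. Normal forms for the Zakharov system appear in [10], and the idea of estimating normal form remainders by an invariant measure appears in [3, 9]. We use Kato's parallel transport of eigenfunctions [12]. Effective potentials of the form action times frequency go back to constrained mechanics [18], and Zakharov–Shabat operators are familiar in three-wave interactions [13].

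## 2. The Gibbs measure and Gaussian estimates

We write $f_k$ for Fourier coefficients, $P_K$ for the projection onto $|k|\le K$, and $\langle k\rangle=(1+k^2)^{1/2}$. With $\rho=|u|^2$ and $a^\pm=(n\pm v)/2$, the system (1.1) becomes
$$i\dot u_k=k^2u_k+(nu)_k,\qquad i\dot a_j^\pm=\pm cj\,(a_j^\pm+\rho_j/2),\qquad n=a^++a^-. \tag{2.1}$$
Let $\mu$ be the Gaussian measure under which the $u_k$ are independent with $\mathbf E|u_k|^2=2\langle k\rangle^{-2}$, and $a^\pm$ are independent real white noises with $a_0^\pm=0$ and $\mathbf E|a_j^\pm|^2=1$ for $j\ne0$. The meaning of (1.4) is
$$d\nu=Z^{-1}\mathbf I_{\{M\le B\}}\exp\Big(\frac M2-\frac12\int n\rho\Big)d\mu .$$
This density belongs to $L^p(\mu)$ for all $p<\infty$. To see this, integrate out $n$ and use the fact [7, 15] that $\mathbf I_{\{M\le B\}}\exp(C\int|u|^4)$ is integrable for every $C$, uniformly under Fourier truncation. Under $\nu$, the fields
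$$b^\pm=a^\pm+(\rho-M)/2$$
are white noises, independent of each other and of $u$. The norms of $u$ in $C^s$, $s<1/2$, have moments of all orders. We let $Y$ be the primitive of $v=b^+-b^-$ with mean zero.

For a function $X$ of the state, $X=O(\varepsilon)$ means that $\|X\|_{L^p(\nu)}\le C_p\varepsilon$ for all $p<\infty$, and $o(1)$ is understood likewise. For polynomials of bounded degree, hypercontractivity and Hölder's inequality reduce this to a bound in $L^2(\mu)$. Such bounds hold at every time along an equilibrium solution, so they may be integrated in time. We write $X=O_P(\varepsilon)$ when $X/\varepsilon$ is bounded in probability as $c\to\infty$.

**Lemma 2.1** *Let $a$ be $a^+$ or $a^-$, and let $\|\cdot\|$ be the $\ell^2$ norm in $k$. Suppose that $\gamma_l=0$ in (i)–(iii), and that $l\neq0$ in (iv). Then*

*(i)* $\sum_k\gamma_ka_{l-k}u_k=O\big(\|\gamma_k/\langle k\rangle\|\big)$;

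*(ii)* $\sum_k\gamma_ka_{l-k}(nu)_k=O\big(\|\gamma_k\|+\langle l\rangle^{-1}|\sum\gamma_k|\big)$;

*(iii)* $\sum_k\gamma_k\rho_{l-k}u_k=O\big(\|\gamma_k/\langle k\rangle\langle l-k\rangle\|+\langle l\rangle^{-1}|\sum\gamma_k\langle k\rangle^{-2}|\big)$;

*(iv)* $\sum_k\gamma_ku_{l+k}\bar u_k=O\big(\|\gamma_k/\langle k\rangle\langle l+k\rangle\|\big)$;

*(v)* $\sum_k\gamma_k(nu)_{l+k}\bar u_k=O\big(\|\gamma_k/\langle k\rangle\|\big)$.

**Proof.** The variance of a Wick polynomial in normalized Gaussians is at most a constant times the sum of its squared coefficients. With $\sum_k\langle k\rangle^{-2}\langle j+k\rangle^{-2}\lesssim\langle j\rangle^{-2}$, this gives the $\ell^2$ norms above. The only contractions are $u_l\sum\gamma_k$ in (ii), $2u_l\sum\gamma_k\langle k\rangle^{-2}$ in (iii), and $2n_l\sum\gamma_k\langle k\rangle^{-2}$ in (v). The last is bounded by the Cauchy–Schwarz inequality. $\square$

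The lemma also justifies differentiating the quadratic series below term by term, since their partial sums and the derivatives of these converge in $L^2(\nu)$.

**Lemma 2.2** *Equilibrium solutions exist for every $c$. They conserve $M$, and for each $T$ they satisfy*
$$\sup_{t\le T}\,\sup_{K\ge1}K^{1/2}\|(1-P_K)u(t)\|_{L^2}=O_P(1). \tag{2.2}$$
*The same bound holds for $U$.*

**Proof.** Existence follows by the compactness method of [2]. The Galerkin truncations of (2.1) preserve the truncated Gibbs measures, whose densities converge in every $L^p(\mu)$. Each Fourier coefficient has a time derivative that is bounded in $L^2$, so the laws of the paths are tight. The nonlinear terms are approximated in $L^2$ by finite sums, uniformly in the truncation, so every limit solves (2.1).

The derivative of $\|P_Ku\|_{L^2}^2$ is $2\Im\int n\,\overline{P_Ku}\,(1-P_K)u$, which tends to zero in $L^2(\nu)$. Hence $M$ is conserved.

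For dyadic $K$, let $X=K\|(P_{2K}-P_K)u\|_{L^2}^2$. Under $\mu$ this is a sum of $2K$ independent exponential variables with means at most $2/K$, so $(X-5)_+=O(K^{-A})$ for every $A$. Also $\dot X=O(K^C)$ uniformly in $c$. Therefore the bound
$$\sup_{t\le T}(X-5)_+^2\le(X(0)-5)_+^2+2\int_0^T(X-5)_+|\dot X|\,dt$$
has expectations that are summable over $K$. This gives (2.2), and the same proof applies to $U$. $\square$

## 3. The subsonic limit in $L^2$

Let $K=c/4$. Fix $L\ge1$, take $c$ large, and for $|l|\le K$ put
$$\Lambda_l=\sum_\pm{\sum_k}'\frac{a^\pm_{l-k}u_k}{(l-k)(l+k\mp c)}, \tag{3.1}$$
where the prime means that $k\ne l$ and $|l+k\mp c|>L$. The linear frequency of $a^\pm_{l-k}u_k$ is $l^2-(l-k)(l+k\mp c)$. So (2.1) and the identity $\pm c/(x\mp c)=-1+x/(x\mp c)$ give
$$(i\partial_t-l^2)(u_l+\Lambda_l)=-((\rho-M)u)_l+Q_l,\qquad Q=Q^1+Q^2+Q^3, \tag{3.2}$$
where
$$Q_l^1=\sum_\pm\sum_{|l+k\mp c|\le L}a^\pm_{l-k}u_k,\qquad Q_l^2=\frac12\sum_\pm\sum_{k\neq l}\gamma_k^\pm\rho_{l-k}u_k,\qquad Q_l^3=\sum_\pm{\sum_k}'\frac{a^\pm_{l-k}(nu)_k}{(l-k)(l+k\mp c)}.$$
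Here $\gamma_k^\pm=(l+k)/(l+k\mp c)$ on the primed range, and $\gamma_k^\pm=1$ otherwise. We set $\Lambda_l=Q_l=0$ for $|l|>K$.

**Proposition 3.1** *For fixed $L$, we have $\Lambda_l=O(1/c\langle l\rangle)$ and $Q_l=O(1/c)$ uniformly in $l$, and $\|c\Lambda+iYu\|_{L^2}=o(1)$. For fixed $l$, as $c\to\infty$,*
$$cQ_l=cQ_l^1-i\big((P_LY)nu\big)_l+O(L^{-1/2})+o(1). \tag{3.3}$$

**Proof.** If $|k|\le c/2$, then $|l+k\mp c|\ge c/4$; otherwise $|l-k|\ge|k|/2\ge c/4$. By Lemma 2.1(i), these two ranges contribute $O(1/c\langle l\rangle)$ and $O(c^{-2})$ to $\Lambda_l$, and $Q^1_l=O(1/c)$. The coefficients of $c\Lambda_l$ tend to $\mp1/(l-k)$, so $c\Lambda\to-iYu$ by dominated convergence.

For the contractions we use partial fractions and symmetric summation, which give
$$\sum_{p\ne0,\ |p-x|>L}\frac1{p(p-x)}=O\Big(\frac1{L|x|}+\frac L{x^2}\Big)\qquad(|x|\ge2L). \tag{3.4}$$

The coefficients of $cQ_l^3$ are bounded in $\ell^2$, and their sum is $O(1/L+L/c)$ by (3.4). Those with $|l-k|>L$ have $\ell^2$ norm $O(L^{-1/2})$, and the others tend to $\mp1/(l-k)$. By Lemma 2.1(ii), $Q^3_l=O(1/c)$, and $cQ_l^3$ produces the second term of (3.3).

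For $Q_l^2$ we use Lemma 2.1(iii). When $|k|\le c/2$, we have $|\gamma_k^\pm|\lesssim(\langle k\rangle+\langle l-k\rangle)/c$, so this range contributes $O(1/c)$ to the $\ell^2$ norm. For fixed $l$ it contributes only $O(c^{-3/2})$, because $|\gamma_k^++\gamma_k^-|\lesssim(l+k)^2/c^2$. The range $|k|>c/2$ contributes $O(c^{-1}L^{-1/2}+c^{-3/2})$.

In the contraction for $Q_l^2$, write
$$\mathbf I_{k\neq l}\,(l+k)\langle k\rangle^{-2}=\mathbf I_{k\ne0}\,k^{-1}+\tau_k,\qquad|\tau_k|\lesssim\langle l\rangle\langle k\rangle^{-2}.$$
The first part is covered by (3.4), and the unprimed terms give $O(L/c^2)$. The sum of $\tau_k/(l+k\mp c)$ over $|l+k\mp c|>L$ is $O(\langle l\rangle/c)$. For fixed $l$ it equals $\mp c^{-1}\sum\tau_k+o(1/c)$, and the two signs cancel. Thus $Q_l^2=O(1/c)$ uniformly, and $cQ_l^2=O(L^{-1/2})+o(1)$ for fixed $l$. $\square$

**Theorem 3.2** *Let $B,T>0$, and take any equilibrium solution of (1.1) for each $c$.*

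*(i) For $0\le s<1/2$, as $c\to\infty$ through all real values,*
$$\sup_{0\le t\le T}\|u(t)-U(t)\|_{H^s}=O_P(c^{s-1/2}).$$

*(ii) For each sufficiently small $t>0$ there exists $\delta>0$ such that, for all large integers $c$,*
$$\mathbf P\big(\|u(t)-U(t)\|_{L^2}\ge\delta c^{-1/2}\big)\ge\delta .$$

**Proof.** (i) Take $L=1$, and let $y=P_Ku+\Lambda$ and $d=y-P_KU$. Since $u$ and $U$ have the same mass, (3.2) gives
$$(i\partial_t+\partial_\theta^2)d=Q-P_K\big[(|u|^2-M)u-(|U|^2-M)U\big]. \tag{3.5}$$
Hence, with $L^2$ norms,
$$\partial_t\|d\|\le C\big(\|u\|_\infty^2+\|U\|_\infty^2\big)\big(\|d\|+\|\Lambda\|+\|(1-P_K)(u-U)\|\big)+\|Q\|.$$
We have $\|Q\|=O(c^{-1/2})$, $\|\Lambda\|=O(1/c)$ and $\|\dot\Lambda\|=O(c^C)$. Integrating the derivative of a high power of $\|\Lambda\|$ shows that $\sup_{t\le T}\|\Lambda\|=O_P(c^{-1/2})$. The time integral of $\|u\|_\infty^2+\|U\|_\infty^2$ has bounded expectation. Gronwall's lemma and (2.2) now give the case $s=0$. For $s>0$, use this case at frequencies below $c$, and (2.2) at higher frequencies.

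(ii) Let $c$ be an integer, $10c\le l\le11c$ and $j=2l-c$. Define $\Lambda_l$ and $\Lambda_{c-l}$ by (3.1) with $L=1/2$, and put
$$\tilde a=a_j^+-\frac c2\sum_{k\ne c-l}\frac{u_{j+k}\bar u_k}{j+2k-c},\qquad X=c(u_l+\Lambda_l),\qquad\tilde W=c\,\tilde a\,(u_{c-l}+\Lambda_{c-l}).$$
In each sum, the zeros of the denominator and the centres of the Gaussian weights are separated by distances of order $c$. Let $W=ca_j^+u_{c-l}$. As $cj+(c-l)^2=l^2$, Lemma 2.1 gives
$$X=cu_l+o(1),\qquad\tilde W=W+o(1),\qquad(i\partial_t-l^2)\tilde W=O(1),\qquad(i\partial_t-l^2)X=W+W',$$
where $W'=O(1)$. All these bounds are uniform in $l$.

No monomial of $W'$ contains both $a_j^+$ and $u_{c-l}$, since its third factor would be $a_0^\pm=0$. Approximate $d\nu/d\mu$ by functions of finitely many modes, and integrate by parts in these two variables. This gives $\mathbf E_\nu[(W+W')\bar W]=\mathbf E_\mu|W|^2+o(1)$, where $\mathbf E_\mu|W|^2\ge1/100$. It follows that
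$$\mathbf E\big[(e^{il^2t}X(t)-X(0))\overline{W(0)}\big]=-it\,\mathbf E_\mu|W|^2+O(t^2)+o(1).$$
On the other hand, $a_j^+=b_j^++o(1)$, and $b_j^+(0)$ is centred and independent of $u_0$. So the correlations of $W(0)$ with $cu_l(0)$ and with $cU_l(t)$ tend to zero. Therefore $\mathbf E|u_l(t)-U_l(t)|^2\gtrsim t^2c^{-2}$ for small $t$ and large $c$.

The variable $c\sum_{l=10c}^{11c}|u_l(t)-U_l(t)|^2$ thus has mean bounded below, and it has bounded second moment. The Paley–Zygmund inequality completes the proof. $\square$

## 4. The spectrum of the sideband operator

For $u\in L^2$, the operator (1.5) is self-adjoint on $H^1(\mathbf T;\mathbf C^2)$ and has compact resolvent. We write $q=u/\sqrt2$ and $D=D_0+V(q)$, where $V(q)$ is the off-diagonal part. The inner product $(\cdot,\cdot)$ is linear in its first argument. A normalized eigenfunction $\varphi=(g,h)$ satisfies
$$g'=\tfrac i2(\lambda g-qh),\qquad h'=i\big((\lambda-\beta)h-\bar qg\big). \tag{4.1}$$
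Hence eigenvalues have multiplicity at most two. Also $2|g|^2+|h|^2$ is constant, so $\|\varphi\|_\infty\le\sqrt2$.

We label the eigenvalues $\lambda_\alpha(u)$, $\alpha\in\mathbf Z$, in increasing order and continuously in $(u,\beta)$. By first-order perturbation theory they are Lipschitz in $(u,\beta)\in L^2\times\mathbf R$. For the real inner product on $L^2$, a simple eigenvalue has gradient
$$\nabla\lambda_\alpha=\sqrt2\,g_\alpha\bar h_\alpha .$$
We put $\lambda_\alpha^+(u)=\lambda_\alpha(u)$ and $\lambda_\alpha^-(u)=\lambda_\alpha(u(-\,\cdot))$.

**Lemma 4.1** *(i) Every point of $L^2$ has a neighbourhood on which $(\lambda_{\alpha+1}-\lambda_\alpha)^{-3/2}$ is $\nu$-integrable. In particular, the spectrum is almost surely simple.*

*(ii) The laws of $\lambda_\alpha$, and of $\lambda_\alpha\pm\lambda_{\alpha'}$ for $\alpha\ne\alpha'$, have no atoms.*

**Proof.** (i) Suppose that $\lambda_\alpha=\lambda_{\alpha+1}$ at the given point, with orthonormal eigenfunctions $\varphi_1,\varphi_2$. Nearby, the Riesz projection reduces $D$ to a Hermitian $2\times2$ matrix which is analytic in $u$. The gap is proportional to the norm of its traceless part $x(u)\in\mathbf R^3$.

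A traceless Hermitian matrix $C$ annihilates the range of $dx$ only if $\sum C_{jk}g_j\bar h_k\equiv0$. This forces $\sum C_{jk}\varphi_j(0)\varphi_k(0)^*$ to be diagonal. The vectors $\varphi_1(0),\varphi_2(0)$ form a basis of $\mathbf C^2$, so the Hermitian $C$ with this last property form a plane which contains a positive definite matrix. The traceless ones therefore form a line, and $dx$ has rank at least two.

Choose two real Fourier coordinates on which two components of $x$ have invertible derivative. By Fubini's theorem, $|x|^{-r}$ is locally $\mu$-integrable for all $r<2$. Hölder's inequality gives (i).

(ii) Let $S=g\bar h$ and $S_3=2|g|^2-|h|^2$. By (4.1),
$$S'=i(\beta-\lambda/2)S+\tfrac i2qS_3,\qquad S_3'=4\Im(q\bar S).$$
Almost surely $q\notin H^1$. If $S\equiv0$, then $S_3$ is constant and $qS_3=0$, which forces $\varphi=0$. So $\nabla\lambda_\alpha\ne0$.

Suppose that $S=\pm\tilde S$ for eigenvalues $\lambda\ne\tilde\lambda$. Then $S_3\mp\tilde S_3$ is a constant $\gamma$, and $(\lambda-\tilde\lambda)S=\gamma q$. Since $S\in H^1$, we get $\gamma=0$ and $S=0$, a contradiction.

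Each function in (ii) is thus $C^1$ with nonzero gradient near almost every point. Its level sets are null by Fubini's theorem. $\square$

Let $J_l(g,h)=(0,e^{-il\theta}g)$, so that $\sqrt2(J_l\varphi_\alpha,\varphi_\alpha)=(\nabla\lambda_\alpha)_l$. Let $J_l^L$ be the same operator applied only to the modes $g_m$ with $|l+m-\beta|\le L$. It has finite rank and trace zero.

**Lemma 4.2** *Uniformly in $l$ and $L\ge1$,*
$$\sum_\alpha\big|((J_l-J_l^L)\varphi_\alpha,\varphi_\alpha)\big|^2\lesssim\frac{\|u\|_\infty^2}L,\qquad\sum_\alpha|(\nabla\lambda_\alpha)_l|^2\lesssim1+\|u\|_\infty^2 .$$

**Proof.** We have $J_l-J_l^L=[D_0,X]$, where $X$ has entries $-1/(l+m-\beta)$ and Hilbert–Schmidt norm $O(L^{-1/2})$. The diagonal of $[D,X]$ in the eigenbasis is zero. So the first sum is at most $\|[V(q),X]\|_{HS}^2$. The second bound follows on taking $L=1$. $\square$

## 5. Adiabatic invariance of the sideband energies

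From now on $c\to\infty$ through a sequence such that $\beta_c=c-N\to\beta$, where $N$ is the nearest integer to $c$. Let $R=\lfloor c^{3/4}\rfloor$. The sideband $\psi=(G,A)$ is the pair of trigonometric polynomials with coefficients
$$G_m=cu_{N+m}/\sqrt2,\qquad A_m=a^+_{N+m}\qquad(|m|\le R).$$
In this section $q=P_{2R}u/\sqrt2$, and $D^c$ is the operator (1.5) formed with $P_{2R}u$ and $\beta_c$. By Lemma 4.1(i), we can choose the phases of its eigenfunctions $\varphi_\alpha^c$ so that they converge in probability in $H^1$ to measurable eigenfunctions $\varphi_\alpha(u)$ of $D(u)$. Put
$$\zeta_\alpha^+=(\psi,\varphi_\alpha^c).$$
The reflection $\theta\mapsto-\theta$, $v\mapsto-v$ preserves (1.1) and $\nu$. We use it to define $\zeta_\alpha^-$, and need only treat the plus sign in proofs.

Under $\mu$, the coefficients of the two sidebands are independent Gaussians with variances $1+o(1)$, and they are independent of all the other modes. Hence the $\zeta_\alpha^\pm$ converge in law, jointly with $(u,n,v)$, to independent standard complex Gaussians that are independent of $(u,n,v)$. The same holds under $\nu$, since its density can be approximated by functions of finitely many modes.

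For fixed integers $p$ and $m$, we call $a^\pm_{pN+m}$ a *carrier of order $p$*. When $p\neq0$, we give the same name to $cu_{pN+m}$ and $c\bar u_{-pN+m}$. A family of random variables indexed by $c$ is *elementary* if it is a finite sum of terms $z_cF(u)X$ and $z_cF(u)XX'$. Here the numbers $z_c$ are bounded, $F$ is a fixed bounded measurable function, and the carriers in each term have orders that add up to one. By Lemma 2.1, for $j=pN+m$ we have
$$(nu)_j=\sum_{|k|\le L}n_{j-k}u_k+O(L^{-1/2}),\qquad c\rho_j=\sum_{|k|\le L}c\,(u_{j+k}\bar u_k+u_k\bar u_{k-j})+O(L^{-1/2}), \tag{5.1}$$
where $p\ne0$ in the second formula.

**Proposition 5.1** *Fix $\alpha$ and $\delta>0$. Let $\lambda$ and $\varphi=(g,h)$ be the $\alpha$th eigenvalue and eigenfunction of $D^c$, and let $\zeta=(\psi,\varphi)$.*

*(i) We have $\dot\lambda=O(1)$.*

*(ii) Restrict to the event that $\lambda$ is at distance more than $\delta$ from the other eigenvalues, and transport the phase so that $(\dot\varphi,\varphi)=0$. Then there exists $\tilde\zeta=\zeta+o(1)$ such that*
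$$(i\partial_t-N^2-c\lambda)\tilde\zeta=\Xi=O(1). \tag{5.2}$$
*For every $\varepsilon>0$ there is an elementary family $\Xi^\varepsilon$ such that, on this event, $\limsup_c\|\Xi-\Xi^\varepsilon\|_{L^2(\nu)}\le\varepsilon$.*

Both $\tilde\zeta$ and $\Xi$ are conjugate linear in $\varphi$, so the phase of $\varphi$ at the instant considered is immaterial.

**Proof.** *Motion of the eigenfunction.* We have $\dot q=iq''-iP_{2R}(nu)/\sqrt2$. Let $\phi_1=(q'h/2,-\bar q'g)$. The second derivatives of $q$ cancel in
$$\xi=V(\dot q)\varphi+(D^c-\lambda)\phi_1 .$$
By (4.1), $\xi$ is obtained by multiplying $g$ and $h$ by linear combinations of $q'$, $\bar qq'$, $P_{2R}(nu)$ and their conjugates. These have Fourier coefficients that are uniformly $O(1)$ and convergent as $R\to\infty$; note that the mean of $\int\bar qq'$ is zero by symmetry. So they converge in $H^{-3/4}$, with all moments. As $\varphi$ is bounded in $H^1$, we get $\|\xi\|_{H^{-3/4}}=O(1)$.

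Differentiating the eigenvalue equation gives $\dot\lambda=(\xi,\varphi)$. At a double eigenvalue this holds for a suitable eigenfunction, so (i) follows. For $\phi_2=\dot\varphi-\phi_1$ it also gives
$$(D^c-\lambda)\phi_2=\dot\lambda\varphi-\xi,\qquad(\phi_2,\varphi)=-(\phi_1,\varphi).$$
The reduced resolvent maps $L^2$ to $H^1$, and hence $H^{-1}$ to $L^2$. Therefore $\|\phi_2\|_{L^2}=O(1)$ and $\|\dot\varphi\|_{L^2}=O(R^{1/2})$. Moreover, $\phi_2$ converges in $L^2$ to a function of $(u,n)$ that is affine in $n$.

The modes $n_j$ with $|j|>N/2$ contribute $O(c^{-1/2})$ to $\phi_2$. Since $\|\psi\|_{L^2}=O(R^{1/2})$, they contribute $o(1)$ to $(\psi,\phi_2)$. Without them, $\phi_2$ is independent of $\psi$ under $\mu$.

*The equation for $\zeta$.* From (2.1),
$$(i\partial_t-N^2)\psi=P_R(cD^c+D_1)\psi+r,$$
$$D_1\psi=\big(-G''+2i\beta_cG',\ -\beta_c^2A-(i\partial_\theta+\beta_c)(\bar qG)\big),$$
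where $r$ collects the quadratic terms that are not displayed. We pair this with $\varphi$. First,
$$c(P_RD^c\psi,\varphi)=c\lambda\zeta-c\big(\psi,V(q)(1-P_R)\varphi\big).$$
By (4.1), $\|\varphi\|_{H^{7/5}}=O(1)$. Since $\psi$ is independent of $q$ under $\mu$, the last term is $O(cR^{-7/5})=o(1)$.

Next, $-g''-\frac i2q'h$ converges in $L^2$ by (4.1). So the only singular term from $D_1$ is $-\frac i2\int G\bar q'\bar h$, and it cancels the first component of $i(\psi,\phi_1)$. The second component is $-i\int q'A\bar g$, which we absorb into $r$. We obtain
$$(i\partial_t-N^2-c\lambda)\zeta=(\tilde r,\varphi)+(\psi,e)+o(1). \tag{5.3}$$
Here $e$ is independent of $\psi$ under $\mu$, and converges in $L^2$ to a function of $(u,n)$ that is affine in $n$. Thus $(\psi,e)=O(1)$, and truncating the Fourier series of $e$ and $n$ approximates it by elementary families. With $l=N+m$ and $|m|\le R$, the coefficients of $\tilde r$ are
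$$\tilde r^G_m=\frac c{\sqrt2}\sum_\pm\sum_{k\neq l}\vartheta_k^\pm a^\pm_{l-k}u_k,\qquad\tilde r^A_m=\frac{cl}2\sum_{|m+k|>R}u_{l+k}\bar u_k,$$
where $\vartheta_k^+=k/c$ if $|m-k|\le R$, and $\vartheta^\pm_k=1$ in all other cases.

*Normal form.* The linear frequency of $a^\pm_{l-k}u_k$ exceeds $N^2$ by
$$\Omega_k^\pm=k^2\pm c(l-k)-N^2 .$$
As a quadratic in $k$, $\Omega^+$ has roots $k_1=m+O(1+m^2/c)$ and $c-k_1$. The roots of $\Omega^-$ are $N+O(\langle m\rangle)$ and $-2N+O(\langle m\rangle)$. Let $\kappa_k^\pm=c\vartheta_k^\pm/\Omega_k^\pm$ when $k\ne l$ is at distance at least one from the roots, and $\kappa_k^\pm=0$ otherwise.

The corresponding excess for $u_{l+k}\bar u_k$ is $\Omega_k=2l(m+k)-m^2$. Let $\kappa_k=cl/2\Omega_k$ for $|m+k|>R$, and $\kappa_k=0$ otherwise. We define
$$\Gamma^G_m=-\frac1{\sqrt2}\sum_{\pm,k}\kappa_k^\pm a^\pm_{l-k}u_k,\qquad\Gamma_m^A=-\sum_k\kappa_ku_{l+k}\bar u_k,\qquad Z=(i\partial_t-N^2)\Gamma+\tilde r .$$
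Then $Z_m$ consists of cubic terms, together with boundedly many quadratic terms from the values of $k$ next to the roots. The latter are $O(1)$, since $c|\vartheta_k^\pm|\lesssim\langle k\rangle$ there.

By Lemma 2.1, the cubic terms and $c\Gamma_m$ are bounded by the $\ell^2$ norms of
$$|\kappa_k^\pm|\Big(1+\frac c{\langle k\rangle}\Big)\qquad\text{and}\qquad|\kappa_k|\Big(\frac1{\langle k\rangle}+\frac1{\langle l+k\rangle}\Big), \tag{5.4}$$
plus $O(c^{-1}\log c)$. The logarithm comes from the contraction in Lemma 2.1(ii). The contraction in (iii) is bounded by the first norm, by the Cauchy–Schwarz inequality.

The two roots of each quadratic are at distance of order $c$, and $|\Omega_k^-|\gtrsim c^2$ for $|k|\le c/4$. So the first sequence in (5.4) is at most $C\sum_x\langle k-x\rangle^{-1}$, where $x$ runs over $0$ and the roots, except for the plus sign with $|k|\le c/4$ and $|m-k|>R$. In that range $|\Omega_k^+|\gtrsim c|m-k|$, and the bound is $Cc/(\langle k\rangle|m-k|)$. Likewise $|\kappa_k|\lesssim c/|m+k|$, so the second sequence is at most
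$$C\Big(\frac1{\langle l+k\rangle}+\frac1{|m+k|}+\frac c{\langle k\rangle|m+k|}\Big)\mathbf I_{|m+k|>R}.$$
Consequently $Z_m$ and $c\Gamma_m$ are $O(1+\epsilon_m)$, where
$$\epsilon_m^2=\sum_{|m-k|>R}\frac{c^2}{\langle k\rangle^2|m-k|^2}\lesssim\frac{c^2}{R^2\langle R-|m|\rangle}.$$
By the choice of $R$,
$$\sum_{|m|\le R}\frac{\epsilon_m^2}{\langle m\rangle^2}\lesssim\frac{c^2}{R^3}\to0,\qquad\sum_{|m|\le R}\epsilon_m^2\lesssim R .$$
So $Z$ and $c\Gamma$ are $O(1)$ in $H^{-1}$, and $(\Gamma,\dot\varphi)=O(R/c)=o(1)$. With $\tilde\zeta=(\psi+\Gamma,\varphi)$, equation (5.3) becomes (5.2), where
$$\Xi=(Z-c\lambda\Gamma,\varphi)+(\psi,e)+o(1).$$

*Approximation.* Restricting the first pairing to $|m|\le L$ costs $O(L^{-1/2})+o(1)$. For fixed $m$, the bounds on (5.4) allow us to restrict $k$ to lie within $L'$ of $0$, $\pm N$ or $-2N$, at a cost $O(L'^{-1/2})+o(1)$. We then apply (5.1) to the factors $nu$ and $\rho$, leaving any $\rho_j$ with bounded $j$ as a function of $u$. Each remaining term has a bounded coefficient and contains one or two carriers. Their orders add up to one, because the total wave number is $N+m$. Finally we replace $\lambda$ and $\varphi$ by their limits, and approximate the resulting functions of $u$ by bounded ones. $\square$

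We call the following variables, and their conjugates, *normal modes*:

- $\zeta_\alpha^\pm$, with frequency $N^2+c\lambda_\alpha^\pm(u)$ and order $\pm1$;
- $b_j^\pm$ for fixed $j\ne0$, with frequency $\pm cj$ and order $0$;
- the carriers of order $|p|\ge2$, with their linear frequencies.

A carrier of order $0$ is $b_j^\pm-\rho_j/2$. A carrier of order $\pm1$ is approximated by finite combinations of the $\zeta_\alpha^\pm$ or their conjugates, with coefficients that are functions of $u$. This follows by truncating the expansion of $\psi$ in eigenfunctions, and using the independence of $\psi$ and $q$ under $\mu$.

**Lemma 5.2** *Let $F(u)$ have finite moments of all orders, and let $X$ be a product of normal modes with total frequency $\omega$. Suppose that $\lim_{\delta\to0}\limsup_c\nu(|\omega|<\delta c)=0$. Then*
$$\int_{t_1}^{t_2}F(u)X\,dt\to0\quad\text{in }L^1 .$$
*The hypothesis holds when $\omega/c$ is a deterministic sequence plus a fixed random variable without atoms.*

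**Proof.** We first consider time intervals of length $\tau/c$, with $\tau$ fixed. Since $\dot u_k=O(1)$ for each $k$, approximation by functions of finitely many modes shows that any fixed function of $u$ changes by $o(1)$ in probability.

We claim that each normal mode rotates at its own frequency on such an interval, up to $o(1)$. For $b_j^\pm$ this follows from (2.1), as $\rho_j$ is frozen. For $\zeta_\alpha^\pm$ it follows from (5.2), since the spectrum is almost surely simple, and the eigenvalues and transported eigenfunctions change by $o(1)$.

For a carrier of order $|p|\ge2$, insert (5.1) into (2.1). The errors integrate to $O(\tau L^{-1/2})$. Each of the finitely many remaining monomials has size $O(c)$, and the nonlinear part of its derivative is $O(c^2)$. Its linear frequency differs from that of the carrier by $(p^2\pm p)N^2+O(c)$ in absolute value. One integration by parts shows that its contribution is $O(1/c)$. This proves the claim.

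The mean of $FX$ over such an interval is therefore at most $C|FX|\min(1,c/\tau|\omega|)+o(1)$, evaluated at the left endpoint. The error is uniform in the position of the interval, since only the law at each fixed time has been used. Sum over the intervals, let $c\to\infty$, and then let $\tau\to\infty$. $\square$

**Theorem 5.3** *Almost surely, the spectrum of $D(U(t))$ is simple for all $t\ge0$. For equilibrium solutions with $\beta_c\to\beta$, and for each $\alpha$ and $t$,*
$$|\zeta_\alpha^\pm(t)|^2-|\zeta_\alpha^\pm(0)|^2\to0\quad\text{in probability.}$$

**Proof.** By Theorem 3.2, each eigenvalue of $D^c$ converges to $\lambda_\alpha(U(t))$ in probability, uniformly on $[0,T]$. By Proposition 5.1(i), the limit belongs almost surely to $W^{1,4}(0,T)$, so it is Hölder continuous of order $3/4$. If a gap vanished at $t_0$, then its power $-3/2$ would not be integrable near $t_0$. Now cover $L^2$ by countably many of the neighbourhoods in Lemma 4.1(i). Since $U$ is continuous and its law is constant, Fubini's theorem shows that this event has probability zero.

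Let $\mathcal G$ be the event that $\lambda_\alpha(U(t))$ stays at distance more than $2\delta$ from the other eigenvalues for $t\le T$. It depends only on $u_0$, and its probability tends to one as $\delta\to0$. On $\mathcal G$, apart from an event whose probability tends to zero, (5.2) gives
$$\partial_t|\tilde\zeta|^2=2\Im\big(\Xi\,\overline{\tilde\zeta}\big)\qquad(0\le t\le T).$$
Replace $\Xi$ by $\Xi^\varepsilon$, and expand its carriers in normal modes. Up to an error of at most $C\varepsilon$ in $L^1$, the right side becomes a finite sum. Each term is a function of $u$ times $\bar\zeta_\alpha^+X$, or the conjugate of such a term, where $X$ is a product of one or two normal modes with total order one. So $X$ contains at most one sideband mode. We consider the total frequency of $\bar\zeta_\alpha^+X$ in each case.

- If $X$ contains no sideband mode, the frequency is $-c\lambda_\alpha$ plus a deterministic number.
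- If $X$ contains $\bar\zeta^+_{\alpha'}$, or $\zeta^+_{\alpha'}$ with $\alpha'\ne\alpha$, it is $-c(\lambda_\alpha\pm\lambda_{\alpha'})$ plus a deterministic number.
- If $X$ contains $\zeta^-_{\alpha'}$, then its other factor has order two, and the frequency is $\pm2N^2+O(c)$ or $\pm4N^2+O(c)$.
- If $X$ contains $\bar\zeta^-_{\alpha'}$, the frequency is $-2N^2+O(c)$.
- If $X=\zeta_\alpha^+b_j^\pm$, the frequency is $\pm cj$.

By Lemmas 4.1(ii) and 5.2, all these terms average to zero. Only $X=\zeta_\alpha^+$ survives, and it contributes a function of $u$ times $|\zeta_\alpha^+|^2$. We use the invariance of the measure to show that this function is negligible.

On $\mathcal G$, the processes $|\tilde\zeta|^2$ are bounded in probability in $H^1(0,T)$. Pass to a subsequence along which they converge in law, jointly with $u_0$, to a process $I$. We may also assume that the numbers $z_c$ converge, for a sequence of values of $\varepsilon$ that tends to zero. The preceding argument applies on every subinterval of $[0,T]$. Summing over partitions, we find a function $F_\varepsilon$ such that
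$$\mathbf E\,\mathbf I_{\mathcal G}\int_0^T|\dot I-F_\varepsilon(U)I|\,dt\le C\varepsilon T. \tag{5.5}$$
For each $t$, the variable $I(t)$ has mean one and is independent of $U(t)$, by the limit law noted at the start of this section. The NLS flow is invertible, so $I(t)$ is independent of $u_0$. Hence $\mathbf E(I\mid u_0)=1$ and $\mathbf E(\dot I\mid u_0)=0$ on $\mathcal G$. Conditioning on $u_0$ in (5.5) gives
$$\mathbf E\,\mathbf I_{\mathcal G}\int_0^T|F_\varepsilon(U)|\,I\,dt=\mathbf E\,\mathbf I_{\mathcal G}\int_0^T|F_\varepsilon(U)|\,dt\le C\varepsilon T.$$
So $\mathbf E\,\mathbf I_{\mathcal G}\int_0^T|\dot I|\,dt\le2C\varepsilon T$ for arbitrarily small $\varepsilon$. Every subsequential limit is therefore constant in time on $\mathcal G$, and we let $\delta\to0$. $\square$

## 6. The correction of order $1/c$

Let $(I_\alpha^\pm)$ be exponential variables with mean one, independent of each other and of the initial data. By Lemma 4.2, the series
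$$\mathcal F(t)=\sum_\pm\sum_{\alpha\in\mathbf Z}(I_\alpha^\pm-1)\,\nabla\lambda_\alpha^\pm(U(t)) \tag{6.1}$$
converges in mean square in $L^2([0,T];H^{-s})$ for all $s>1/2$. It is almost surely nonzero, since the gradients are nonzero and the $I_\alpha^\pm$ have no atoms.

To linearize NLS at this regularity, we introduce
$$\mathcal T(f_1,f_2,f_3)=f_1\bar f_2f_3-f_3\int f_1\bar f_2-f_1\int f_3\bar f_2,\qquad\mathcal T(u)=\mathcal T(u,u,u),$$
so that $(|u|^2-M)u=\mathcal T(u)+Mu$. The linearization of (1.3) at fixed mass, with force $\mathcal F$, is
$$(i\partial_t+\partial_\theta^2+M)w+2\mathcal T(w,U,U)+\mathcal T(U,w,U)=\mathcal F,\qquad w(0)=-iY(0)u_0. \tag{6.2}$$

Let $X^{s,b}$ be Bourgain's space with Fourier weight $\langle k\rangle^s\langle\tau+k^2\rangle^b$, restricted to $[0,T]$. We use two standard facts [6; 20, section 2.6]. First, $X^{0,3/8}$ embeds in $L^4$. Second, when $0\le b'<1/2<b<1-b'$, the Duhamel operator on an interval of length $T_0\le1$ maps $X^{s,-b'}$ to $X^{s,b}$ with norm $O(T_0^{1-b-b'})$.

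**Lemma 6.1** *Let $\sigma<1/2<s<\sigma+1/8$, $b'=3/8+s-\sigma$ and $1/2<b<1-b'$. Then for $j=1,2,3$,*
$$\|\mathcal T(f_1,f_2,f_3)\|_{X^{-s,-b'}}\lesssim\|f_j\|_{X^{-s,b}}\prod_{j'\ne j}\|f_{j'}\|_{X^{\sigma,b}}.$$

**Proof.** By duality, we must bound a quadrilinear form on the set $k=k_1-k_2+k_3$ with weight
$$\langle k_j\rangle^s\langle k\rangle^{-s}\prod_{j'\ne j}\langle k_{j'}\rangle^{-\sigma}.$$
Only terms with $k_2\notin\{k_1,k_3\}$ or $k_1=k_2=k_3$ occur. Where $|k_j|\le2\langle k\rangle$, the weight is bounded and the $L^4$ embedding applies.

Elsewhere, another input frequency has size at least a multiple of $|k_j|$, so the weight is $O(|k_j|^{s-\sigma})$. The largest of the four modulations is at least a multiple of $|k_1-k_2||k_3-k_2|\gtrsim|k-k_j|\gtrsim|k_j|$. Thus its power $s-\sigma$ absorbs the weight and leaves all four factors in $X^{0,3/8}$. $\square$

Almost surely $U\in X^{\sigma,b}$, because $(|U|^2-M)U\in L^2([0,T];H^\sigma)$. Iterating on short intervals, we see that (6.2) has a unique solution $w\in X^{-s,b}$.

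**Theorem 6.2** *Let $B,T>0$ and $s>1/2$. Let $c\to\infty$ with $c-N\to\beta$, where $N$ is the nearest integer to $c$, and take any equilibrium solution of (1.1) for each $c$. Then*
$$c\,(u-U)-iYu\longrightarrow w$$
*in law in $L^2([0,T];H^{-s})$, jointly with $(u_0,Y(0))$, where $w$ is the solution of (6.2) with the force (6.1).*

**Proof.** It suffices to take $s$ as in Lemma 6.1. Let $y$ and $d$ be as in the proof of Theorem 3.2, and put $w^c=cd$. By (3.5),
$$(i\partial_t+\partial_\theta^2+M)w^c+P_K\big[\mathcal T(w^c,y,y)+\mathcal T(P_KU,w^c,y)+\mathcal T(P_KU,P_KU,w^c)\big]=f^c, \tag{6.3}$$
where
$$\begin{aligned}f^c=cQ&+cM\Lambda+cP_K\big[\mathcal T(y)-\mathcal T(P_Ku)\big]\\&+cP_K\big[\mathcal T(P_Ku)-\mathcal T(u)\big]-cP_K\big[\mathcal T(P_KU)-\mathcal T(U)\big].\end{aligned}$$

*The minor terms.* The two terms on the second line contain no contractions. Under $\mu$, the $l$th coefficient of $\mathcal T(P_Ku)-\mathcal T(u)$, for $|l|\le K$, has variance at most a constant times
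$$\sum_{k_1-k_2+k_3=l,\ \max|k_j|>K}\langle k_1\rangle^{-2}\langle k_2\rangle^{-2}\langle k_3\rangle^{-2}.$$
This is $O(K^{-2})$ uniformly in $l$, and $O(K^{-3})$ for fixed $l$. So these two terms have coefficients that are uniformly $O(1)$, and $o(1)$ for each $l$.

By Proposition 3.1, hypercontractivity and translation invariance, $c\Lambda+iYu=o(1)$ in every $L^p(\mathbf T)$ with $p<\infty$. The second and third terms of $f^c$ are therefore within $o(1)$ in $L^2$ of an expression that is linear in $Y$, with coefficients that depend on $u$. Since $Y_j=(b_j^+-b_j^-)/ij$, their time integrals tend to zero by Lemma 5.2.

Together with Proposition 3.1, these estimates show that $f_l^c=O(1)$ uniformly in $l$.

*The term $cQ$.* Fix $l$ and $t_1<t_2$. Changing the parameter in (3.1) from $1$ to $L$ changes $\Lambda_l$ by $O(c^{-2})$. By (3.2), it changes $\int_{t_1}^{t_2}cQ_l\,dt$ by $o(1)$. So we may use (3.3) with any $L$, and we choose $L$ such that $\beta\pm L\notin\mathbf Z$.

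In $((P_LY)nu)_l$, truncate the Fourier series of $n$ at a large level and write $n_j=b_j^++b_j^--\rho_j$. The terms of $(P_LY)n$ that have frequency zero add up to
$$\sum_{0<|j|\le L}\frac{|b_j^+|^2-|b_j^-|^2+(b_j^+b_j^--b_j^-b_j^+)e^{2ij\theta}}{ij}=0 .$$
By Lemma 5.2, the time integral of $((P_LY)nu)_l$ tends to zero.

The part of $cQ_l^1$ with the plus sign is
$$\sqrt2\sum_{|l+m-\beta|\le L}G_m\bar A_{m-l}=\sqrt2\,(J_l^L\psi,\psi).$$
Expand these finitely many carriers in normal modes. The products $\zeta_\alpha^+\bar\zeta_{\alpha'}^+$ with $\alpha\ne\alpha'$ average to zero, by Lemmas 4.1 and 5.2. By Theorem 5.3, we may replace $|\zeta_\alpha^+(t)|^2$ by $|\zeta_\alpha^+(0)|^2$, and these converge jointly in law to the $I_\alpha^+$. By Theorem 3.2, we may replace $u$ by $U$ in the coefficients. The time integral therefore converges in law to that of
$$\sqrt2\sum_\alpha I_\alpha^+(J_l^L\varphi_\alpha,\varphi_\alpha)=\sqrt2\sum_\alpha(I_\alpha^+-1)(J_l^L\varphi_\alpha,\varphi_\alpha),\qquad\varphi_\alpha=\varphi_\alpha(U(t)),$$
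where we have used the fact that $J_l^L$ has trace zero. The minus sign is treated by reflection.

Now let $L\to\infty$, using (3.3) and Lemma 4.2. We conclude that
$$\int_{t_1}^{t_2}f_l^c\,dt\longrightarrow\int_{t_1}^{t_2}\mathcal F_l\,dt \tag{6.4}$$
in law, jointly with the initial data and for any finite collection of $l,t_1,t_2$.

*Conclusion.* For $1/2<s_1<s$, the $f^c$ are bounded in probability in $L^2([0,T];H^{-s_1})$, which embeds compactly in $X^{-s,-b'}$. So (6.4) shows that $f^c\to\mathcal F$ in law in $X^{-s,-b'}$.

By (3.5) and Theorem 3.2, $\|d\|_{X^{0,b}}=O_P(c^{-1/2})$. As $d$ has frequencies at most $K$, it follows that $y$ and $P_KU$ both converge to $U$ in $X^{\sigma,b}$. Also $w^c(0)=c\Lambda(0)$ converges to $-iY(0)u_0$.

Use Skorokhod's representation to make all these convergences almost sure. By Lemma 6.1, the real-linear operators in (6.3) are then uniformly bounded from $X^{-s,b}$ to $X^{-s,-b'}$, and converge strongly to the operator in (6.2). The contraction argument on short intervals gives $w^c\to w$ in $X^{-s,b}$.

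Finally,
$$c(u-U)-iYu=w^c-(c\Lambda+iYu)+c(1-P_K)(u-U).$$
The second term tends to zero in $L^2([0,T];L^2)$ by Proposition 3.1. The third is $O_P(c^{1/2-s})$ in $H^{-s}$, uniformly in time, by (2.2). $\square$

**Remark.** After a gauge transformation and a rescaling of $g$, (4.1) is the focussing Zakharov–Shabat problem with potential $u/2$. The Lax operator of (1.3) has potential $u/\sqrt2$, so the eigenvalues in (1.6) belong to a different spectral problem from the one that NLS preserves. Theorem 6.2 concerns bounded times. We do not know whether (1.6) still governs the motion at times of order $c$.
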